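# AUTOCOVARIANCES AND SPARSE AUTOREGRESSION UNDER ADDITIVE OUTLIERS OF UNKNOWN DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Huberized LASSO tolerates heavy-tailed noise in the response, but it can be inconsistent when the predictors are also noisy, as in an autoregression with additive outliers. We study a $p$-dimensional linear process with geometrically decaying coefficients, observed through independent noise that is i.i.d. over time. The noise law is unknown, needs no moments or symmetry, and may be dependent across coordinates. Each noise entry lies in $[-\delta,\delta]$, $\delta\ge1$, with probability at least $\alpha$.

For $p\ge\log n$ and $\varepsilon=\sqrt{\log p/n}\to0$, we determine the minimax entrywise rates for the autocovariances at nonzero lags. For Gaussian innovations and $\alpha\le1/2$, the rate is $\min\{1,\delta^2\varepsilon/\alpha^2\}$. For fixed $\delta$ and any fixed $\alpha\in(0,1)$, it is $\varepsilon\log^2(1/\varepsilon)$ for sub-exponential innovations, and $\varepsilon^{1-2/r}$ for innovations with a bounded moment of integer order $r\ge3$.

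For a sparse first-order autoregression with rows of bounded $\ell_1$ norm and identifiability constant $\kappa$, we estimate the transition matrix at these rates divided by $\kappa$. The true model is selected when its nonzero coefficients exceed a multiple of that level. For Gaussian innovations, with $\alpha\le1/2$ and $\kappa\le1/12$, this is optimal in $n,p,\delta,\alpha$ and $\kappa$ simultaneously.

**Index Terms**— Sparse autoregression, additive outliers, Huber score, minimax rate, model selection consistency.

## 1. INTRODUCTION

Our object is the sparse $p\times p$ transition matrix $A$ of an autoregression observed with error,
$$x_t=Ax_{t-1}+\xi_t,\qquad y_t=x_t+v_t. \tag{1}$$
Here $\xi_t$ is the innovation, $v_t$ is measurement noise, and only $y_t$ is recorded. The dimension $p$ may greatly exceed the sample size $n$. Every recorded entry may be noisy, and most may be gross outliers.

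Chen, Wang and McKeown [1] showed that the asymptotic variance of the Huberized LASSO is stable under large response noise, and that an adaptive version selects the true model. They closed by pointing to errors in the predictors and to autoregression, and proposed a random-design extension. For (1), making the design random is not enough. The noise $v_{t-1}$ enters both the predictor and the regression error, and the Huberized LASSO can converge to a matrix with the wrong support (Section 3).

This bias has been known for scalar M-estimators since Denby and Martin [2]. Robust time series methods [3, 4] limit it but do not remove it. For white noise with finite variance, it can be removed by using only nonzero lags [5]. In high dimensions, [6] treats sub-Gaussian noise with a known or separately estimated covariance, and [7] treats Gaussian noise.

Other work allows heavy tails or disturbances inside the dynamics [8, 9], corruption of a subset of the time points [10], or a majority of outliers in the response alone [11]. Covariance estimation through noise of unknown law is studied in [12] for independent observations, where the minimax rates are logarithmic.

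We show that serial independence of the noise permits polynomial rates, without noise moments and for every outlier fraction below one. To our knowledge, this is the first such guarantee for (1) in high dimensions. We give two autocovariance estimators and prove that their rates are optimal. The first adds anticorrelated noise to the data until a Huberized covariance vanishes. The second rests on a Bernstein inequality for the set on which a characteristic function is large.

Section 2 states the results, Section 3 gives examples, and Section 4 discusses limitations. All proofs are in Section 5.

We use the following notation. Fix a maximal lag $K\ge2$. The data are $y_{1-K},\dots,y_n$, and $\Gamma_k=E\,x_tx_{t-k}^{T}$. The operator norm is $\|\cdot\|$, and $\|\cdot\|_{\max}$ is the largest absolute entry. The Huber score is $\psi(z)=\max(-\delta,\min(z,\delta))$. Put
$$\bar p=\max(p,\log n),\qquad \varepsilon=\sqrt{\log\bar p/n},$$
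and assume throughout that $\varepsilon\to0$. Positive constants $c,C$ may change between occurrences.

## 2. LIMITING BEHAVIOR OF THE ESTIMATORS

### 2.1. Estimation consistency and asymptotic normality

We first allow a general linear process in place of the autoregression, keeping $y_t=x_t+v_t$.

1. **(Signal assumption)** $x_t=\sum_{l\ge0}B_l\xi_{t-l}$, where $\|B_l\|\le Me^{-l/M}$ for a fixed $M\ge2$. The vectors $\xi_t$ are i.i.d. and centered, with covariance at most $I$. One of the following holds:
   - **(G)** $\xi_t$ is Gaussian.
   - **(E)** $E\exp|w^T\xi_t|\le3$ for all unit vectors $w$.
   - **(M$_r$)** $E|w^T\xi_t|^r\le1$ for all unit vectors $w$, for an integer $r\ge3$.

2. **(Noise assumption)** The vectors $v_t$ are i.i.d. and independent of $(\xi_t)$. For some $\delta\ge1$ and $\alpha\in(0,1]$, we have $P(|v_{tj}|\le\delta)\ge\alpha$ for all $j$.

Put $\sigma=M(M+1)$. Then $\sum_l\|B_l\|\le\sigma$ and $\operatorname{Var}x_{tj}\le\sigma^2$.

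**Remark 1.** The number $\alpha$ plays the role of $K_{0\delta}$ in [1]. Nothing else is assumed about the law of $v_t$. In particular, its coordinates may be arbitrarily dependent.

**The estimator under (G).** For $|g|\le2\sigma^2$, let $E_g$ denote expectation over an auxiliary centered Gaussian pair $(W,W')$ with variances $3\sigma^2$ and covariance $-g$. Fix $i,j$ and $1\le k\le K$, and write $Y_t=y_{ti}$ and $Y'_t=y_{t-k,j}$. With $\bar\psi(z)=E\psi(z+W)$, define
$$\hat\Psi(g)=\frac1n\sum_{t=1}^nE_g\big[\psi(Y_t+W)\psi(Y'_t+W')\big]-\Big(\frac1n\sum_{t=1}^n\bar\psi(Y_t)\Big)\Big(\frac1n\sum_{t=1}^n\bar\psi(Y'_t)\Big). \tag{2}$$
Let $\hat\Gamma_k[i,j]$ minimize $|\hat\Psi|$ on $[-2\sigma^2,2\sigma^2]$. The function $\hat\Psi$ is strictly decreasing, so bisection finds the minimizer.

At $g=\Gamma_k[i,j]$, the variables $Y_t+W$ and $Y'_t+W'$ are exactly independent, whatever the noise law. Adding artificial noise recalls SIMEX [13], but no extrapolation or noise variance is needed here.

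**The estimator under (E) or (M$_r$).** Let $h_0=1/(2\delta+8\sigma)$. Choose a bandwidth $h$ and a degree $m$ by
$$(h,m)=\big(h_0,\lceil\log_2(1/\varepsilon)\rceil\big)\ \text{ under (E)},\qquad (h,m)=(h_0\varepsilon^{1/r},r)\ \text{ under (M}_r).$$
Take $N=\lceil\log^2n\rceil$ and the grid $U=\{lh/N:l\in\mathbb Z,\ |l|\le N\}$. Define
$$\hat\phi_j(u)=\frac1n\sum_{t=1}^ne^{\mathrm iuy_{tj}},\qquad \hat\phi_{ijk}(u,u')=\frac1n\sum_{t=1}^ne^{\mathrm i(uy_{ti}+u'y_{t-k,j})}.$$
Keep the frequencies $\hat E_j=\{u\in U:|\hat\phi_j(u)|\ge\alpha/20\}$. Let real weights $c_j(u)$, $u\in\hat E_j$, solve the linear program
$$\min\sum_u|c_j(u)|\quad\text{subject to}\quad\sum_uc_j(u)u^l=1(l=1),\quad 0\le l\le m. \tag{3}$$
Use zero weights if it is infeasible. Finally, set
$$\hat\Gamma_k[i,j]=-\operatorname{Re}\sum_{u\in\hat E_i}\sum_{u'\in\hat E_j}c_i(u)c_j(u')\frac{\hat\phi_{ijk}(u,u')}{\hat\phi_i(u)\hat\phi_j(u')}. \tag{4}$$

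The cancellation of independent noise in such ratios is classical in deconvolution [14, 15], and analyticity has been used for identification when characteristic functions have zeros [16]. The difficulty here is quantitative. For small $\alpha$, the noise can erase whole intervals of frequencies at many scales. Lemma 5.2 shows that this costs only a constant factor.

**Table 1.** The rates $\rho_n$.

| Innovations | $\rho_n$ | Parameters held fixed |
|---|---|---|
| (G) | $\min\{1,\delta^2\varepsilon/\alpha^2\}$ | $M,K$ |
| (E) | $\varepsilon\log^2(1/\varepsilon)$ | $M,K,\delta,\alpha$ |
| (M$_r$) | $\varepsilon^{1-2/r}$ | $M,K,\delta,\alpha,r$ |

Constants in the theorems depend only on the last column. Under (G), therefore, $\delta$ and $\alpha$ may vary with $n$.

**Theorem 2.1.** *There is a constant $C_0$ such that, for all large $n$ and all laws satisfying assumptions 1 and 2,*
$$P\Big(\max_{1\le k\le K}\|\hat\Gamma_k-\Gamma_k\|_{\max}\le C_0\rho_n\Big)\ge1-1/\bar p .$$

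None of the three rates can be improved.

**Theorem 2.2.** *Let $p\ge\log n$. Suppose that $\alpha\le1/2$ under (G), and that $\alpha<1$ under (E) or (M$_r$). For all large $n$ and any estimators $\tilde\Gamma_k$, some law satisfying assumptions 1 and 2 has*
$$P\Big(\max_{1\le k\le K}\|\tilde\Gamma_k-\Gamma_k\|_{\max}\ge c\rho_n\Big)\ge1/2 .$$

**Remark 2.** The lower bound under (G) uses Gaussian noise with standard deviation of order $\delta/\alpha$. Up to constants, Gaussian noise is thus least favorable among all laws allowed by assumption 2.

**Remark 3.** Under (G), outliers may also come in bursts. Let $v_t=s_tz_t$, where the $s_t$ are independent fair signs, independent of the signal, and the $z_t$ are arbitrary fixed vectors. Theorem 2.1 remains valid if, for each $i,j,k$, at least $\alpha^2n$ times $t\in\{1,\dots,n\}$ have $|z_{ti}|\le\delta$ and $|z_{t-k,j}|\le\delta$.

The variance stabilization of [1] also has a counterpart.

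**Theorem 2.3.** *Suppose that assumptions 1(G) and 2 hold, with $p$, $\delta$ and all laws fixed. Then $\sqrt n(\hat\Gamma_k-\Gamma_k)_{1\le k\le K}$ converges in distribution to a centered Gaussian array. Every entry of the limit has variance at most $C\delta^4/\alpha^4$.*

### 2.2. Model selection consistency

We return to (1), so that $B_l=A^l$ and $\Gamma_2=A\Gamma_1$. We add one assumption.

3. **(Sparsity and identifiability assumption)** Each row $A_i$ has at most $s$ nonzero entries, and $\|A_i\|_1\le M$. For some $\kappa>0$,
$$\|d\,\Gamma_1\|_\infty\ge\kappa\|d\|_\infty$$
whenever the row vector $d$ satisfies $\|d_{S^c}\|_1\le\|d_S\|_1$ for some $|S|\le s$.

This is a cone invertibility condition in the sense of [17]. The inequality holds if $\Gamma_1$ is invertible and the columns of $\Gamma_1^{-1}$ have $\ell_1$ norm at most $1/\kappa$. Both $s$ and $\kappa$ may vary with $n$.

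Put $\lambda=(1+M)C_0\rho_n$, and let $\hat A_i$ solve
$$\min_a\|a\|_1\quad\text{subject to}\quad\|a\hat\Gamma_1-\hat\Gamma_2[i,\cdot]\|_\infty\le\lambda, \tag{5}$$
with $\hat A_i=0$ if the program is infeasible. Select $\hat S_i=\{j:|\hat A_{ij}|>2\lambda/\kappa\}$. Programs of this form and their analysis are standard [18, 19]. What is new is their input and the matching lower bound.

**Theorem 2.4.** *Suppose that model (1) satisfies assumptions 1–3. For all large $n$, the first two statements hold for all rows simultaneously, with probability at least $1-1/\bar p$.*

1. *Estimation: $\|\hat A_i-A_i\|_\infty\le2\min(M,\lambda/\kappa)$ and $\|\hat A_i-A_i\|_1\le4s\lambda/\kappa$.*

2. *Model selection: $\hat S_i\subseteq\operatorname{supp}(A_i)$, with equality if every nonzero entry of $A_i$ exceeds $4\lambda/\kappa$ in absolute value.*

3. *Optimality under (G): let $p\ge\log n$, $s\ge2$, $\alpha\le1/2$ and $\kappa\le1/12$, and put*
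$$b_n=\min\Big\{1,\ \frac{\delta^2}{\alpha^2\kappa}\sqrt{\frac{\log p}{n}}\Big\}.$$
*Every estimator of $A$ has maximal entrywise error at least $cb_n$, with probability at least $1/2$, under some admissible law. Every estimator of $\operatorname{supp}(A_1)$ fails with probability at least $1/2$ under some admissible law for which all nonzero entries of $A_1$ are at least $cb_n$.*

For Gaussian innovations and fixed $\delta,\kappa$ in the range of part 3, uniformly consistent entrywise estimation is therefore possible exactly when $\alpha^4n/\log p\to\infty$. The fraction of moderately sized noise entries may tend to zero.

## 3. NUMERIC EXAMPLES

Both examples are exact calculations.

1. **False selections by the Huberized LASSO.** Take Gaussian innovations, $v_t\sim N(0,I/2)$, and
$$A=\tfrac12I,\qquad\Gamma_0=\begin{pmatrix}1/2&1/4\\1/4&1/2\end{pmatrix}.$$
Every residual $y_{ti}-ay_{t-1}$ is centered Gaussian, so its expected Huber loss increases strictly with its variance. By ergodicity and convexity, the Huberized LASSO of [1] with $\lambda_n=o(n)$ converges to
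$$\Gamma_1(\Gamma_0+I/2)^{-1}=\begin{pmatrix}7/30&1/15\\1/15&7/30\end{pmatrix}.$$
The adaptive version has the same limit, because its least squares weights stay bounded. Both select two false edges. Assumption 3 holds with $\kappa=1/8$, so (5) selects the true model with probability tending to one. It continues to do so if the noise is replaced by Cauchy noise.

2. **Variance stabilization.** Let $p=1$, with $x_t$ i.i.d. Gaussian. Then $\hat\Psi(0)$ is a sample autocovariance of the i.i.d. variables $\bar\psi(y_t)$. By (7) below, the asymptotic variance of $\sqrt n\,\hat\Gamma_1$ is
$$\left(\frac{\operatorname{Var}\bar\psi(y_t)}{P(|y_t+W|<\delta)^2}\right)^2\le\left(\frac{E\psi(y_t+W)^2}{P(|y_t+W|<\delta)^2}\right)^2 .$$
The right side is the square of Huber's variance factor for the error $y_t+W$. The ordinary sample autocovariance has asymptotic variance $(\operatorname{Var}y_t)^2$, which grows without bound with the noise variance.

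## 4. CONCLUSIONS AND DISCUSSIONS

Estimation and model selection remain possible in an identifiable sparse autoregression when every predictor carries serially independent noise of unknown law. For Gaussian signals, the noise affects the minimax rate only through $\delta^2/\alpha^2$. For the two larger signal classes, it slows autocovariance estimation by exactly the factors in Table 1.

There are three limitations. First, the tuning uses the tail class and known bounds $M,\delta,\alpha,\kappa$. Second, outside (G) we have not optimized the dependence on $\delta$ and $\alpha$. Third, optimality for $A$ itself is proved only under (G). Since (G) implies (E), the bound under (E) is within a factor $\log^2(1/\varepsilon)$ of optimal in the range of Theorem 2.4(3). Whether the autoregressive structure can remove that factor remains open.

## 5. PROOFS

### 5.1. Concentration

**Lemma 5.1.** *Suppose that assumption 1 holds, and that the $v_t$ are independent of each other and of $(\xi_t)$. Let $f:\mathbb R^2\to\mathbb C$ be bounded by one and 1-Lipschitz in each argument. For $1\le k\le K$, the average $\bar f=n^{-1}\sum_{t=1}^nf(y_{ti},y_{t-k,j})$ satisfies*
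$$P(|\bar f-E\bar f|>z)\le4e^{-cnz^2},\qquad z>0,$$
*where $c$ depends only on $M$ and $K$.*

*Proof.* The sum $n\bar f$ is a function of $n+K+1$ independent inputs: the past $(\xi_\tau)_{\tau\le-K}$, and the pairs $(\xi_\tau,v_\tau)$ for $1-K\le\tau\le n$.

Replace one input by an independent copy. Let $Z_l$ be the sum of the absolute changes in coordinates $i$ and $j$ of the signal, $l$ steps later. It depends only on that input and its copy, and $EZ_l\le Ce^{-l/M}$. The sum $n\bar f$ changes by at most
$$D=4+\sum_{l\ge0}\min(4,Z_l).$$
Markov's inequality gives $P(D>4l+5)\le P(\sum_{l'\ge l}Z_{l'}>1)\le Ce^{-l/M}$.

The corresponding Doob martingale increment $\Delta$ is bounded in modulus by the conditional expectation of $D$ given that input. This bound is independent of the earlier inputs. Hence $E(e^{c|\Delta|}\mid\text{past})\le2$ for a small $c$. The real and imaginary parts of $\Delta$ therefore have conditional moment generating functions at most $e^{C\theta^2}$ for $|\theta|\le c'$. Chernoff's bound proves the claim for $z\le2$, and larger deviations are impossible. ∎

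In particular, any $C\bar p^{\,6}$ such averages are all within $C'\varepsilon$ of their means, with probability at least $1-1/\bar p$.

### 5.2. Gaussian signals

*Proof of Theorem 2.1 under (G).* Write $X=x_{ti}$ and $X'=x_{t-k,j}$. Let $V,V'$ be the corresponding noise entries, and let $\gamma=\Gamma_k[i,j]$, so that $|\gamma|\le\sigma^2$. The population version of (2) is
$$\Psi(g)=\operatorname{Cov}\big(\psi(X+W+V),\ \psi(X'+W'+V')\big).$$
At $g=\gamma$, the Gaussian variables $X+W$ and $X'+W'$ are uncorrelated and hence independent. Since $k\ge1$, $V$ and $V'$ are also independent. Thus $\Psi(\gamma)=0$.

The derivative of a nondegenerate bivariate Gaussian density in its covariance equals its mixed second derivative in the two arguments. Two integrations by parts give Price's identity [20],
$$\frac{d}{dg}E_g[\psi(y+W)\psi(y'+W')]=-P_g(|y+W|<\delta,\ |y'+W'|<\delta).$$
So $\hat\Psi$ is strictly decreasing.

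For every admissible $g$, the covariance matrix of $(X+W,X'+W')$ has eigenvalues in $[\sigma^2,7\sigma^2]$. The density of this pair is therefore at least $c$ on $[-1,1]^2$. If $|V|\le\delta$, the interval $(-\delta-V,\delta-V)$ contains $(0,1)$ or $(-1,0)$, and likewise for $V'$. Consequently,
$$\Psi'(g)\le-cP(|V|\le\delta)P(|V'|\le\delta)\le-c\alpha^2. \tag{6}$$

Apply Lemma 5.1 to the three averages in (2), divided by $\delta^2$, $\delta$ and $\delta$. Let $b=C_1\delta^2\varepsilon/\alpha^2$. With probability at least $1-1/\bar p$, for all $i,j,k$, we have $|\hat\Psi-\Psi|\le C\delta^2\varepsilon$ at those of the points $\gamma\pm b$ that lie in the search interval.

For large $C_1$, (6) gives $\hat\Psi(\gamma-b)>0$ and $\hat\Psi(\gamma+b)<0$ at such points. Monotonicity bounds the error by $b$. The error is also at most $3\sigma^2$. ∎

For Remark 3, the last two averages in (2) have mean zero by symmetry. Each summand of the first has mean zero at $g=\gamma$, by independence. All summands are decreasing in $g$, and at least $\alpha^2n$ of them have expected derivative at most $-c$. So (6) holds, and the rest of the proof is unchanged.

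*Proof of Theorem 2.3.* Each entry $\hat\gamma$ is consistent, and $\gamma$ is interior to the search interval. Thus $\hat\Psi(\hat\gamma)=0$ with probability tending to one. The summands of $\hat\Psi'$ are bounded and uniformly Lipschitz in $g$, so the ergodic theorem gives $\hat\Psi'\to\Psi'$ uniformly. Lemma 5.1 gives $nE\hat\Psi(\gamma)^2\le C\delta^4$. Hence
$$\sqrt n(\hat\gamma-\gamma)=-\sqrt n\,\hat\Psi(\gamma)/\Psi'(\gamma)+o_P(1). \tag{7}$$

A centered, square integrable, stationary function of an i.i.d. sequence obeys the central limit theorem if its $L^2$ distances from its conditional expectations given the latest $l$ terms are summable in $l$ [21, §21]. For the summands in (2), these distances decay geometrically. The Cramér–Wold device and the delta method give joint normality. The variance bound follows from (6), (7) and Fatou's lemma. ∎

### 5.3. A Bernstein inequality on the usable frequencies

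**Lemma 5.2.** *For each $\alpha\in(0,1]$ there is a constant $C_\alpha$ with the following property. Let $h>0$, and let $m\ge1$ and $N\ge C_\alpha m$ be integers. Suppose that $P(|Y|\le1/(2h))\ge\alpha$. Let $\phi$ be the characteristic function of $Y$, and put*
$$\mathcal E=\{u=lh/N:\ l\in\mathbb Z,\ |l|\le N,\ |\phi(u)|\ge\alpha/6\}.$$
*Then every real polynomial $F$ of degree at most $m$ satisfies*
$$|F'(0)|\le C_\alpha\frac mh\max_{\mathcal E}|F|.$$

The proof divides the scales of $Y$ into a bounded number of ranges, and lowers the degree once per range. The local combination of Taylor expansion and interpolation follows Kovrijkine's approach to the Logvinenko–Sereda theorem [22].

*Proof.* Constants here depend only on $\alpha$. By scaling, take $h=1$ and $\max_{\mathcal E}|F|\le1$. We may assume that $F'(0)\ne0$. Reduce $Y$ modulo $2\pi N$ into $[-\pi N,\pi N]$. This preserves both the hypothesis and the values of $\phi$ on the grid.

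*Step 1: density of $\mathcal E$.* Set $T_0=1/2$ and
$$T_{j+1}=\inf\{T:P(T_j<|Y|\le T)\ge\alpha/4\}.$$
Then $P(T_j<|Y|<T_{j+1})\le\alpha/4$, and $T_J=\infty$ for some $J\le1+4/\alpha$. Put $t_j=1/(2T_j)$, so that $1=t_0>\dots>t_J=0$.

Let $u$ and $a>0$ be multiples of $1/N$ with
$$|u|\le t_j,\qquad 4\pi t_{j+1}/\sqrt\alpha\le a\le t_j. \tag{8}$$
The weights $w_l=(aN)^{-1}(1-|l|/(aN))_+$ sum to one, and
$$\sum_lw_l\operatorname{Re}\phi(u+l/N)=E[\cos(uY)\Phi(Y)],\qquad \Phi(y)=\Big(\frac{\sin(ay/2)}{aN\sin(y/(2N))}\Big)^2\le1.$$

On $|Y|\le T_j$, the integrand is at least $\cos(1/2)\,(4\sin(1/4))^2>5/6$. On $|Y|\ge T_{j+1}$, we have $\Phi(Y)\le\pi^2/(aY)^2\le\alpha/4$. The remaining event has probability at most $\alpha/4$. The weighted average is therefore at least $\alpha/3$.

Since $w_l\le1/(aN)$, the interval $(u-a,u+a)$ contains at least $\alpha aN/6$ grid points at which $|\phi|\ge\alpha/6$.

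*Step 2: interpolation.* Suppose that (8) holds and that $(u-a,u+a)\subseteq I\subseteq[-1,1]$, where $I$ is an interval of length at most $4a$. If $1\le q\le\alpha aN/12$, we can choose $q+1$ points of $\mathcal E\cap I$ with successive gaps at least $\alpha a/(12q)$. On $I$, the absolute values of their Lagrange basis polynomials sum to at most
$$\Big(\frac{48q}{\alpha}\Big)^q\sum_{l=0}^q\frac1{l!(q-l)!}\le D^q,\qquad D=96e/\alpha .$$
Thus every polynomial $H$ of degree at most $q$ satisfies
$$\sup_I|H|\le D^q\max_{\mathcal E\cap I}|H|. \tag{9}$$

*Step 3: descent through the scales.* Put $L=4eD$ and $\mu_j=C_2^jm$, where $C_2$ is a large constant. We construct polynomials $F_j$, starting from $F_0=F$, with
$$\deg F_j\le\mu_jt_j,\qquad F_j'(0)=F'(0),\qquad |F_j|\le2^j\ \text{ on }\mathcal E\cap[-t_j,t_j]. \tag{10}$$
Each use of (9) below has $q\le C\mu_ja$. Since $j\le J$, choosing $C_\alpha$ after $C_2$ ensures both $q\le\alpha aN/12$ and $N\ge8L\mu_j$.

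Suppose that (10) holds, and write $t=t_j$. Then $\mu_jt\ge1$, because $F_j$ is not constant. If $t_{j+1}\ge\sqrt\alpha\,t/(32\pi L)$, take $F_{j+1}=F_j$. This satisfies (10) when $C_2$ is large. Assume now the opposite inequality.

Let $m_j=\lfloor\mu_jt\rfloor$. Apply (9) with $I=[-t,t]$, $u=0$ and $a=\lfloor Nt\rfloor/N\ge t/2$. It gives $|F_j|\le2^jD^{m_j}$ on $[-t,t]$. Define
$$Q(z)=F_j(z)(1-z^2/t^2)^{\nu m_j},\qquad\nu=\lceil\log D/\log(4/3)\rceil .$$
Then $Q'(0)=F'(0)$, and $Q$ has degree at most $d=(1+2\nu)m_j$. Moreover, $|Q|\le2^j$ on $\mathcal E\cap[-t,t]$ and at all real points with $t/2\le|z|\le t$.

Let $S=\max_{[-t,t]}|Q|$. Bernstein's classical inequalities state that $|Q'(0)|\le dS/t$ and that $|Q(t\cos\zeta)|\le Se^{d|\operatorname{Im}\zeta|}$ for complex $\zeta$. The second implies
$$|Q(z)|\le Se^{2d|\operatorname{Im}z|/t}\qquad(|z|\le3t/4). \tag{11}$$

Now let $a$ be the least multiple of $1/N$ that is at least
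$$\max\{4\pi t_{j+1}/\sqrt\alpha,\ 1/(8L\mu_j)\}.$$
Rounding at most doubles this maximum, so $a\le t/(4L)$. Put $q=\lceil2dLa/t\rceil\le C\mu_ja$.

For real $u_0$ with $|u_0|\le t/2$, let $H_{u_0}$ be the Taylor polynomial of $Q$ of degree $q$ at $u_0$. By (11), $|Q|\le Se^q$ on the disc of radius $La$ about $u_0$. Cauchy's estimates give
$$|Q-H_{u_0}|\le Se^q\sum_{l>q}(2/L)^l\le S(2D)^{-q}\quad\text{on }[u_0-2a,u_0+2a]. \tag{12}$$

If $S>2^j$, the maximum $S$ is attained at such a point $u_0$. Apply (9) to $H_{u_0}$ on the interval in (12), with $u$ the grid point nearest to $u_0$. This yields $S\le D^q\big(2^j+S(2D)^{-q}\big)$. In either case,
$$S\le2^{j+1}D^q. \tag{13}$$

There are now two possibilities.

- If $t_{j+1}\ge1/\mu_j$, then $t_{j+1}\le a\le Ct_{j+1}$. Take $F_{j+1}=H_0$. Its degree is at most $C\mu_jt_{j+1}$. By (12) and (13), it differs from $Q$ by at most $2^j$ on $[-t_{j+1},t_{j+1}]$. Thus (10) holds at $j+1$ when $C_2$ is large.
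- If $t_{j+1}<1/\mu_j$, then $q\le C$, and so $S\le C$. We obtain $|F'(0)|\le dS/t\le C\mu_j\le C_\alpha m$.

Since $t_J=0$, the second possibility occurs after at most $J$ steps. ∎

### 5.4. Proof of Theorem 2.1 under (E) and (M$_r$)

Let $\phi_j$ and $\phi_{ijk}$ be the population characteristic functions. By Lemma 5.1, with probability at least $1-1/\bar p$, all their empirical versions are accurate to $C\varepsilon$ on the grid. Work on this event, with $n$ so large that $C\varepsilon\le\alpha/40$. Then
$$\{u\in U:|\phi_j(u)|\ge\alpha/12\}\subseteq\hat E_j\subseteq\{u\in U:|\phi_j(u)|\ge\alpha/40\}.$$

Chebyshev's inequality gives $P(|y_{tj}|\le\delta+2\sigma)\ge\alpha/2$. Also $1/(2h)\ge\delta+2\sigma$ and $N/m\to\infty$. Lemma 5.2, applied with $\alpha/2$, bounds the functional $F\mapsto F'(0)$ by $Cm/h$ in the supremum norm on $\hat E_j$. By the Hahn–Banach theorem, (3) is feasible and
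$$\sum_u|c_j(u)|\le Cm/h .$$

With $X,X'$ as in Section 5.2, define
$$R(u,u')=\frac{Ee^{\mathrm i(uX+u'X')}}{Ee^{\mathrm iuX}\,Ee^{\mathrm iu'X'}} .$$
Its Taylor coefficient of $uu'$ is $-\Gamma_k[i,j]$. On $\hat E_i\times\hat E_j$, the noise factors are nonzero and cancel, so $\phi_{ijk}/(\phi_i\phi_j)=R$. The empirical ratio in (4) is therefore within $C\varepsilon$ of $R$.

By (3), the weights $c_i(u)c_j(u')$ extract the coefficient of $uu'$ from any polynomial of degree at most $m$ in each variable. If $H$ is such a polynomial, with the same $uu'$ coefficient as $R$, then
$$|\hat\Gamma_k[i,j]-\Gamma_k[i,j]|\le C(m/h)^2\Big(\varepsilon+\sup_{[-h,h]^2}|R-H|\Big). \tag{14}$$

Under (E), convexity gives $Ee^{|X|/\sigma}\le3$, and likewise for $X'$. For complex $u,u'$ of modulus at most $1/(4\sigma)$, the numerator of $R$ has modulus at most $\sqrt3$. Each factor of the denominator has modulus at least $2-3^{1/4}$. Hence $R$ is analytic there, with $|R|\le4$.

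Since $h\le1/(8\sigma)$, truncating the Taylor series at degree $m$ in each variable leaves an error of at most $16\cdot2^{-m}\le16\varepsilon$. Now (14) gives the rate $\varepsilon\log^2(1/\varepsilon)$.

Under (M$_r$), we have $E|X|^r\le\sigma^r$ and $E|X'|^r\le\sigma^r$. The denominator of $R$ is bounded away from zero on $[-h_0,h_0]^2$, so $R$ has bounded derivatives up to order $r$ there. Its Taylor polynomial of total degree $r-1$ has error at most $Ch^r\le C\varepsilon$ on $[-h,h]^2$. Now (14) gives the rate $\varepsilon^{1-2/r}$. ∎

### 5.5. Proof of Theorem 2.4, parts 1 and 2

On the event of Theorem 2.1, the row $A_i$ is feasible in (5). Thus $\|\hat A_i\|_1\le\|A_i\|_1\le M$. For $d=\hat A_i-A_i$ and $S=\operatorname{supp}(A_i)$, this gives $\|d\|_\infty\le2M$ and $\|d_{S^c}\|_1\le\|d_S\|_1$. Moreover,
$$\|d\,\Gamma_1\|_\infty=\|\hat A_i\Gamma_1-\Gamma_2[i,\cdot]\|_\infty\le\lambda+(1+M)C_0\rho_n=2\lambda .$$
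Assumption 3 gives $\|d\|_\infty\le2\lambda/\kappa$. Then $\|d\|_1\le2\|d_S\|_1\le4s\lambda/\kappa$. Part 2 follows from the entrywise bound. ∎

### 5.6. Lower bounds

We use Fano's inequality in the following form. If laws $P_1,\dots,P_q$, with $q\ge16$, satisfy $\mathrm{KL}(P_j\|P_0)\le\frac14\log q$ for some law $P_0$, then any rule for identifying $j$ errs with probability at least $1/2$ under some $P_j$.

*Proof of Theorem 2.4(3), and of Theorem 2.2 under (G).* Let $G=\operatorname{diag}(1/12,\kappa,\dots,\kappa)$ and $0<\theta\le1/2$. With $e_j$ the standard basis vectors, put $J_0=0$ and $J_j=e_1e_j^T+e_je_1^T$ for $2\le j\le p$. Define
$$\Sigma_j=\tfrac12(I+\theta J_j)^{-1},\qquad A^{(j)}=2G(I+\theta J_j).$$
The eigenvalues of $\Sigma_j$ lie in $[1/3,1]$, and $\|A^{(j)}\|\le1/4$. Hence $\Sigma_j-A^{(j)}\Sigma_jA^{(j)T}$ lies between $0$ and $I$. Use it as the Gaussian innovation covariance. The resulting autoregression has $\Gamma_0=\Sigma_j$ and $\Gamma_1=G$, and it satisfies assumptions 1 and 3.

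Let $\tau^2=\delta^2/(8\alpha^2)\ge1/2$, and take
$$v_t\sim N(0,\ \tau^2I+\Sigma_0-\Sigma_j).$$
Since $\|\Sigma_j-\Sigma_0\|\le\theta\le\tau^2$, this is a valid covariance matrix, with diagonal entries at most $\delta^2/(4\alpha^2)$. Assumption 2 follows from $P(|N(0,1)|\le2\alpha)\ge\alpha$.

The observed processes all have the same autocovariances at lags zero and one. At lag $k\ge2$, model $j$ has autocovariance $(A^{(j)})^{k-1}G$. The matrix $A^{(0)}$ commutes with $G$, and $\|(A^{(j)}-A^{(0)})G\|=\theta\kappa/6$. Telescoping gives
$$\|(A^{(j)})^{k-1}G-(A^{(0)})^{k-1}G\|\le(k-1)4^{-(k-2)}\theta\kappa/6 .$$

The covariance matrices of the full sample under models $j$ and $0$ therefore differ by at most $\theta\kappa$ in operator norm. The difference involves only coordinates $1$ and $j$, so its rank is at most $2(n+K)$. Under model $0$, the covariance is at least $\tau^2I$. Since $\theta\kappa/\tau^2\le1/12$, the Gaussian divergence formula gives
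$$\mathrm{KL}(P_j\|P_0)\le(n+K)(\theta\kappa/\tau^2)^2 .$$

Choose $\theta=\min(1/2,c\tau^2\varepsilon/\kappa)$ with $c$ small. Fano's inequality then applies to $j=2,\dots,p$.

The first row of $A^{(j)}$ is $(e_1+\theta e_j)^T/6$. These rows have distinct supports, their nonzero entries are at least $\theta/6$, and they are separated by $\theta/6$ in the maximum norm. This proves Theorem 2.4(3). With $\kappa=1/12$, the matrices $\Gamma_2=A^{(j)}G$ are separated by $\theta/72$, which proves Theorem 2.2 under (G). ∎

Setting $\kappa=0$ in this construction gives different transition matrices with identical observed laws. Some identifiability assumption is therefore necessary.

*Proof of Theorem 2.2 under (E) and (M$_r$).* Let $\eta=c\varepsilon$. Put $L=\frac12\log(1/\eta)$ under (E), and $L=c_r\eta^{-1/r}$ under (M$_r$).

Let $\xi_t$ consist of $\lfloor p/2\rfloor$ independent pairs, with a final zero coordinate if $p$ is odd. In model $0$, each pair equals $(0,0)$ with probability $1-4\eta$, and each of $(\pm L,\pm L)$ with probability $\eta$. In model $j$, only pair $j$ changes: its nonzero values are $(L,L)$ and $(-L,-L)$, each with probability $2\eta$.

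For a unit vector $w$, let $w_b$ be the norm of its $b$th pair. Then $w^T\xi_t$ is a sum of independent symmetric variables. They are bounded by $\sqrt2Lw_b$, and each is nonzero with probability at most $4\eta$. For large $n$, the variance of the sum is at most $8\eta L^2\le1$. Under (E),
$$Ee^{|w^T\xi_t|}\le2\prod_b\big(1+4\eta w_b^2e^{\sqrt2L}\big)\le3$$
for large $n$. Under (M$_r$), Rosenthal's inequality gives $E|w^T\xi_t|^r\le C_r\{\eta L^r+(\eta L^2)^{r/2}\}\le1$ for small $c_r$.

Let $x_t$ take its odd coordinates from $\xi_t$ and its even coordinates from $\xi_{t-1}$. Assumption 1 holds because $M\ge2$. In model $j$, we have $\Gamma_1[2b,2b-1]=4\eta L^2\,1(b=j)$.

Give the noise independent entries with
$$P(v_{ti}=Lz)=\alpha\omega^{|z|}\quad(z\in\mathbb Z),\qquad\omega=\frac{1-\alpha}{1+\alpha}.$$
Assumption 2 holds. Let $Q$ be the mass function of a pair of noise entries. A shift by $(\pm L,\pm L)$ multiplies $Q$ by at most $\omega^{-2}$ at each point.

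The two possible mass functions of a noisy pair therefore differ by at most $2\eta\omega^{-2}Q$, and that of model $0$ is at least $Q/2$. Their chi-square divergence is at most $8\eta^2\omega^{-4}$.

The sample is a function of $n+K+1$ independent noisy copies of each pair. Hence
$$\mathrm{KL}(P_j\|P_0)\le8(n+K+1)\eta^2\omega^{-4}.$$
Fano's inequality applies when $c$ is small. The separation $4\eta L^2$ has order $\varepsilon\log^2(1/\varepsilon)$ under (E), and order $\varepsilon^{1-2/r}$ under (M$_r$). ∎
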